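\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}[2]{D(#1 \,\|\, #2)}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}

\title{The R\'enyi Law and the Optimal Discounting Schedule\\
of the Power Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The power prior discounts historical data by an exponent that is
usually held fixed. Under predictive log-loss, the best constant obeys
Reznik's harmonic law in the Kullback--Leibler divergence, and to
second order in the heterogeneity nothing is gained by varying it.
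This paper asks which divergence governs the risk when the exponent
does vary, and gives the answer for multinomial data on alphabets of
any size. An exponent decaying as $s^{-\kappa}$ in the current sample
size $s$ obeys the harmonic law in the R\'enyi divergence of order
$1/(1+\kappa)$. The optimal schedule is explicit. The best constant
pays an arithmetic mean of the Fisher information along the segment
joining the two distributions, and the optimal schedule pays the
corresponding geometric mean. The difference per parameter can be
arbitrarily large even as the heterogeneity tends to zero. On large
alphabets, no data-driven exponent improves on the geometric mean, an
explicit mixture attains it without knowing either distribution, and
no normalized power prior improves on the arithmetic mean.
\end{abstract}

\section{Introduction}

A Bayesian analysis can draw on an earlier study by multiplying its
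initial prior by the historical likelihood raised to an exponent $a$.
This is the \emph{power prior}~\cite{IC}. A historical sample of size
$N_0$ then counts as $E=aN_0$ observations. The \emph{normalized power
prior}~\cite{Duan} treats $a$ as unknown and gives it a hyperprior.

Reznik~\cite{R1} determined the best constant exponent under
cumulative predictive log-loss. For a model with $d$ parameters,
historical law $p_0$, and current law $p$, it is given by the
\emph{harmonic law}
\begin{equation}\label{eq:harm}
\frac1{E^*}=\frac1{N_0}+\frac{2\KL{p_0}{p}}{d}.
\end{equation}
He also showed that, to second order in $p_0-p$, this choice is best
for each current observation separately, so that a time-varying
exponent brings no benefit. He noted that the stepwise optimum drifts
at larger heterogeneity, and judged the drift unimportant. A companion
paper~\cite{R2} adapts to unknown heterogeneity by mixing over a grid
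of constants. Optimal weights that do not depend on the current sample
size also arise in smoothing under quadratic loss~\cite{FH} and in
local analyses of transfer learning~\cite{Tong,Zhang}. Priors whose
weight is reduced as a trial proceeds have been proposed on practical
grounds~\cite{Sabo}.

A second-order expansion cannot tell one smooth divergence from
another. It therefore leaves a question untouched: does the
Kullback--Leibler divergence in~\eqref{eq:harm} belong to the log-loss,
or to the decision to keep the exponent constant? The distinction
matters even when $p_0$ and $p$ are close. If a small fraction of the
probabilities change by a large factor, the usual divergences are all
small, but they differ in ratio.

This paper shows that each schedule selects its own divergence. For
multinomial data, let the borrowed size after $s$ current observations
be $E_s=\tau(\tau/s)^\kappa$. The best scale $\tau$ obeys
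\begin{equation}\label{eq:renyi-intro}
\frac{1}{\Gamma(2-\alpha)\Gamma(1+\alpha)\,\tau^*}
=\frac1{N_0}+\frac{2D_\alpha}{d},
\qquad \alpha=\frac1{1+\kappa},
\end{equation}
where $D_\alpha$ is the $\alpha$-divergence, asymptotically $1/\alpha$
times the R\'enyi divergence of order $\alpha$. No decay
gives~\eqref{eq:harm}. Decay as $1/s$ gives the squared Hellinger
distance.

The mechanism is a change of variable from time to composition. The
forecaster's counts form a mixture $xp_0+(1-x)p$, and a schedule
decides how quickly the historical share $x$ falls from one to zero.
Let $I(x)$ be the Fisher information along this path, and put
$J(x)=1/N_0+I(x)/d$. The risk over $N$ observations is an integral in
$x$ that can be minimized pointwise. Up to $o(d)$, the results are
\begin{equation}\label{eq:amgm}
\underbrace{\frac d2\ln\int_0^1 2(1-x)\,NJ(x)\,dx}_{\text{best constant}}
\qquad\text{and}\qquad
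\underbrace{\frac d2\int_0^1 2(1-x)\ln\bigl(NJ(x)\bigr)\,dx}_{\text{best schedule}}.
\end{equation}

Three consequences follow. First, the gain from a schedule is an
arithmetic--geometric mean gap. It vanishes in the second-order regime
of~\cite{R1} and is unbounded per parameter in general. Second, an
infinite Kullback--Leibler divergence does not prevent borrowing. The
optimal risk is fixed, to within $d/4$ nats, by the triangular
discrimination, which is always finite. Third, on large alphabets the
second expression in~\eqref{eq:amgm} is the attainable limit for
data-driven exponents, while normalized power priors are held to the
first.

Several ingredients are known. The one-step decomposition of the risk
is that of~\cite[Appendix~C]{R1}. What is needed here is a remainder
that is summable in time and uniform in the alphabet and the two laws.
The function $I(x)$ is the Gy\"orfi--Vajda divergence~\cite{GV}, and
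representations of other divergences as its averages appear
in~\cite{LR,NS}. Mixing over sequences of forecasters is a standard
device~\cite{HW}, and the advantage of switching over Bayesian
averaging is the catch-up phenomenon of~\cite{EGR}.

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:risk}
evaluates the risk of a schedule and derives~\eqref{eq:renyi-intro}.
Section~\ref{sec:opt} finds the optimal schedule, and
Section~\ref{sec:adapt} treats data-driven exponents.
Section~\ref{sec:num} gives an example, and Section~\ref{sec:disc}
discusses the scope of the results. The longer proofs are in the
appendices.

\section{Setting, Schedules, and the Predictive Criterion}
\label{sec:setup}

Let $p_0$ and $p$ be distributions on $\{1,\dots,m\}$, with $m\ge2$
and $d=m-1$. Zero probabilities are allowed. The historical data are
$N_0\ge1$ independent draws from $p_0$, with counts $c_y$. The current
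data $Y_1,\dots,Y_N$ are independent draws from $p$, independent of
the historical data, and $k_y$ denotes the counts among the first $s$
of them. With the Jeffreys initial prior and exponent $a\ge0$, the
forecast of $Y_{s+1}$ is the discounted Krichevsky--Trofimov
rule~\cite{KT,R1}
\begin{equation}\label{eq:q}
q_{s,a}(y)=\frac{ac_y+k_y+\frac12}{E+s+\frac m2},\qquad E=aN_0.
\end{equation}
Write $L_s(a)=\KL{p}{q_{s,a}}$ and $\rho_s(a)=\E L_s(a)$.

A \emph{schedule} is a nonrandom sequence $\mathbf a=(a_s)$ of
exponents. It is \emph{standard} if every $a_s$ lies in $[0,1]$. Its
\emph{predictive risk}, in nats, is
\[
R_N(\mathbf a)=\sum_{s=0}^{N-1}\rho_s(a_s).
\]
For a constant schedule this is the risk $R_N(a)$ of~\cite{R1}.

The \emph{historical share} at step $s\ge1$ is $\gamma=E/(E+s)$. For
$0<x<1$ put $M_x=xp_0+(1-x)p$ and
\[
I(x)=\sum_y\frac{(p_0(y)-p(y))^2}{M_x(y)},\qquad
J(x)=\frac1{N_0}+\frac{I(x)}d,\qquad
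\Phi(\gamma)=\int_0^\gamma 2xJ(x)\,dx,
\]
omitting symbols with $p_0(y)=p(y)=0$. The natural time scale $T$ is
defined by
\[
\frac1T=J(\tfrac12)=\frac1{N_0}+\frac{2\Delta}d,\qquad
\Delta=\sum_y\frac{(p_0(y)-p(y))^2}{p_0(y)+p(y)},
\]
where $\Delta$ is the \emph{triangular discrimination}. For
$0<\alpha<1$ let
\[
D_\alpha=\frac{1-\sum_yp_0(y)^\alpha p(y)^{1-\alpha}}{\alpha(1-\alpha)},
\]
and let $D_1=\KL{p_0}{p}$. For $0<\alpha\le1$ put
\[
A_\alpha=\frac1{N_0}+\frac{2D_\alpha}d,\qquad
\beta_\alpha=\Gamma(2-\alpha)\Gamma(1+\alpha).
\]
Finally, the weighted geometric mean $G$ of $J$ is given by
\[
\ln G=\int_0^1 2(1-x)\ln J(x)\,dx.
\]
The next lemma, proved in Appendix~\ref{app:J}, records the properties
of these quantities. Its integral identities are of known
type~\cite{LR,NS}.

\begin{lemma}\label{lem:J}
Let $\ell(x)=\KL{p}{M_x}$.
\begin{itemize}
\item[(i)] $J$ is convex and $xJ(x)$ is nondecreasing. Moreover,
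$\Phi(x)=x^2/N_0+2\ell(x)/d$ and $x^2(1-x)I(x)\le2\ell(x)$.
\item[(ii)] $\int_0^1 2x^{1-\alpha}(1-x)^\alpha J(x)\,dx
=\beta_\alpha A_\alpha$. In particular, $A_1=\int_0^1 2(1-x)J(x)\,dx$.
\item[(iii)] $\frac12\le TJ(x)\le\frac1{2x(1-x)}$, and hence
$\frac{x^2}2\le T\Phi(x)\le\ln\frac1{1-x}$.
\item[(iv)] $\int_0^1 4x(1-x)\,TJ(x)\,dx\le1$ and $2TG\ge e^{1/2}$.
\item[(v)] If $p_0\le Kp$, then $TJ(x)\le K/(1-x)$ and
$TA_1\le2(1+\ln K)$.
\end{itemize}
\end{lemma}

\section{The Risk of a Schedule and the R\'enyi Law}
\label{sec:risk}

Limits are taken along any sequence of problems $(m,p_0,p,N_0,N)$. The
alphabet may be fixed or growing. The conditions are as follows.
\begin{itemize}
\item[(C.1)] \emph{Well-sampled alphabet.}
$\eps=\frac1m\sum_y\min\{1,1/(Tp(y))\}\to0$.
\item[(C.2)] \emph{Long horizon.} $N/T\to\infty$.
\item[(C.3)] \emph{Bounded ratio.} $p_0\le Kp$ for a fixed $K\ge1$.
\end{itemize}
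Condition (C.1) says that all but a vanishing fraction of the symbols
are expected many times in $T$ current draws. It forces $T/m\to\infty$
and $\Delta\to0$ (Appendix~\ref{app:step}). If $p$ is within a constant
factor of uniform, it is equivalent to $N_0/m\to\infty$ and
$\Delta\to0$. Condition (C.3) is used only in statements that involve
a constant exponent.

A schedule is conveniently described by the time $\sigma(x)$ at which
the historical share falls to $x$. A \emph{profile} is a continuous,
strictly decreasing function $\sigma:(0,1)\to(0,\infty)$ with
$\sigma(1-)=0$. It defines the shares $\gamma_s=\sigma^{-1}(s)$, with
$\gamma_s=0$ for $s\ge\sigma(0+)$, and the borrowed sizes
$E_s=s\gamma_s/(1-\gamma_s)$. Step $s=0$ uses the exponent of step
$s=1$. The resulting schedule need not be standard. A sequence of
profiles is \emph{regular} if, for fixed $C_0\ge1$ and
$\theta\in(0,1]$ and all $x$,
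\begin{equation}\label{eq:reg}
\frac{(1-x)^2}{C_0}\le\frac{\sigma(x)}T\le\frac{C_0(1-x)^\theta}x,
\qquad
xJ(x)\sigma(x)\le C_0\,[x(1-x)]^{\theta-1}.
\end{equation}

\begin{theorem}\label{thm:risk}
Under (C.1) and (C.2), the schedule of a regular profile has risk
$\frac d2[F(\sigma)+o(1)]$, where
\begin{equation}\label{eq:F}
F(\sigma)=\int_0^1\Bigl[2xJ(x)\,\sigma(x)
+2(1-x)\ln\frac N{\sigma(x)}\Bigr]dx.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:risk}. The first term
of~\eqref{eq:F} is the cost of borrowing, and the second is the cost of
estimating from the current data. Only the first depends on the two
laws. It does so through an average of $I(x)$ with weight
$x\sigma(x)$, and this is how a schedule selects a divergence.

\begin{corollary}[The R\'enyi law]\label{cor:renyi}
Fix $\kappa\ge0$ and put $\alpha=1/(1+\kappa)$. Assume (C.1) and (C.2),
and also (C.3) if $\kappa=0$. If $\tau/T$ is bounded away from zero and
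infinity, the schedule $E_s=\tau(\tau/s)^\kappa$ has risk
\begin{equation}\label{eq:poly}
\frac d2\Bigl[\ln\frac N\tau+\beta_\alpha A_\alpha\tau-\alpha+o(1)\Bigr].
\end{equation}
The leading expression is minimized at
$\tau^*=1/(\beta_\alpha A_\alpha)$, where the risk is
\begin{equation}\label{eq:polymin}
\frac d2\Bigl[\ln\Bigl(\frac N{N_0}+\frac{2D_\alpha N}d\Bigr)
+1-\alpha+\ln\beta_\alpha+o(1)\Bigr].
\end{equation}
\end{corollary}

\begin{proof}
Here $\gamma_s/(1-\gamma_s)=(\tau/s)^{1/\alpha}$, so
$\sigma(x)=\tau((1-x)/x)^\alpha$. This profile is regular with
$\theta=\min(\alpha,1-\alpha)$ by Lemma~\ref{lem:J}(iii) if $\alpha<1$,
and with $\theta=1$ by Lemma~\ref{lem:J}(v) if $\alpha=1$. The same
bounds show that $\tau^*/T$ is bounded away from zero and infinity.
Formula~\eqref{eq:poly} follows from Lemma~\ref{lem:J}(ii) and
\begin{equation}\label{eq:logit}
\int_0^1 2(1-x)\ln\frac{1-x}x\,dx=1.
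\end{equation}
Minimizing over $\tau$ gives~\eqref{eq:polymin}.
\end{proof}

Since $D_\alpha\to0$, the R\'enyi divergence
$\frac1{\alpha-1}\ln\sum_yp_0(y)^\alpha p(y)^{1-\alpha}$ equals
$\alpha D_\alpha(1+o(1))$ for $\alpha<1$. At $\kappa=0$,
formula~\eqref{eq:poly} is the expansion of~\cite{R1}, now valid on
growing alphabets. At $\kappa=1$ the divergence is
$D_{1/2}=2\sum_y(\sqrt{p_0(y)}-\sqrt{p(y)})^2$, and the additive
constant in~\eqref{eq:polymin} is $\frac12+\ln\frac\pi4\approx0.26$.
Decay thus pays a fixed premium in exchange for a divergence that is
less sensitive to large likelihood ratios.

\begin{remark}[Exponents above one]
For $\kappa>0$ the polynomial schedule may exceed $a=1$ at early steps.
If $N_0/T\to\infty$, capping it at one leaves~\eqref{eq:poly}
unchanged. The cap then affects only $o(T)$ steps, and the bound on
early steps in Appendix~\ref{app:risk} still applies to them.
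\end{remark}

\section{The Optimal Schedule}
\label{sec:opt}

The integrand of~\eqref{eq:F} is minimized, for each $x$, at
\[
\sigma^*(x)=\frac{1-x}{xJ(x)}.
\]
By Lemma~\ref{lem:J}(i) and (iii), this is a regular profile. As long
as $\gamma_s>0$, its schedule satisfies the \emph{local harmonic law}
\begin{equation}\label{eq:local}
\frac1{E_s}=\frac1{N_0}+\frac{I(\gamma_s)}d,\qquad
\gamma_s=\frac{E_s}{E_s+s}.
\end{equation}
In particular, the schedule is standard.

\begin{theorem}[The geometric-mean law]\label{thm:opt}
Under (C.1) and (C.2), the minimum over all standard schedules is
\begin{equation}\label{eq:GM}
\min_{\mathbf a}R_N(\mathbf a)=\frac d2\bigl[\ln(NG)+o(1)\bigr],
\end{equation}
and the schedule of $\sigma^*$ attains this value. If (C.3) also holds,
then
\begin{equation}\label{eq:AM}
\min_{a\in[0,1]}R_N(a)=\frac d2\bigl[\ln(NA_1)+o(1)\bigr].
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:opt}. The lower bound
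in~\eqref{eq:GM} covers schedules that do not come from a profile. The
gain over the best constant is $\frac d2[\ln(A_1/G)+o(1)]$, where $A_1$
and $G$ are the arithmetic and geometric means of $J$ under the density
$2(1-x)$. If $p_0/p\to1$ uniformly, then $TJ\to1$ uniformly and the
gain is $o(d)$. Theorem~\ref{thm:opt} therefore confirms the conclusion
of~\cite{R1} in the regime for which it was derived.

\begin{remark}[Shape of the optimum]\label{rem:shape}
Because $J$ is convex, the optimal exponent is \emph{unimodal} in $s$:
it rises and then falls, and either phase may be absent. The divergence
in~\eqref{eq:local} moves from $\chi^2(p\,\|\,p_0)$ at $x=1$ to
$\chi^2(p_0\,\|\,p)$ at $x=0$. Symbols that have become more common
argue against borrowing early, and symbols that have become rarer argue
against borrowing late. If the symbols with $p(y)=0$ have historical
mass $\zeta>0$, borrowing stops entirely at $s=\sigma^*(0+)=d/\zeta$.
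\end{remark}

The optimum depends on the whole function $J$, but one number nearly
determines it.

\begin{corollary}[The replacement schedule]\label{cor:repl}
For every pair of laws,
\begin{equation}\label{eq:sandwich}
e^{1/2}\le 2TG\le e^{3/2}.
\end{equation}
Under (C.1) and (C.2), the schedule $E_s=(2T-s)_+$ has risk at most
$\frac d2[\ln\frac N{2T}+\frac32+o(1)]$, which is within
$\frac d2(1+o(1))$ of the optimum. If $p_0\le Kp$, then
$\ln(A_1/G)\le1+\ln(1+\ln K)$.
\end{corollary}

\begin{proof}
The schedule has the regular profile $\sigma(x)=2T(1-x)$. By
Lemma~\ref{lem:J}(iv),
\[
F(\sigma)=\int_0^1 4x(1-x)\,TJ(x)\,dx+\ln\frac N{2T}+\frac12
\le\ln\frac N{2T}+\frac32.
\]
By~\eqref{eq:logit}, $\ln(NG)=F(\sigma^*)\le F(\sigma)$. This gives the
upper bound in~\eqref{eq:sandwich}, and the lower bound is in
Lemma~\ref{lem:J}(iv). The last claim follows from that lower bound,
Lemma~\ref{lem:J}(v), and $4e^{-1/2}<e$.
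\end{proof}

Under this schedule, each current observation replaces one borrowed
observation until none is left. The linear form is that of Sabo's
decreasingly informative prior~\cite{Sabo}, and the corollary supplies
an initial weight and a guarantee for it. Both constants
in~\eqref{eq:sandwich} are sharp. Take $N_0/T\to\infty$. Deleting a set
of symbols of vanishing mass and renormalizing gives
$TJ(x)\to1/(2x)$ and the upper constant. Adding such a set gives
$TJ(x)\to1/(2(1-x))$ and the lower constant.

\section{Data-Driven Exponents}
\label{sec:adapt}

An \emph{adaptive rule} forecasts $Y_{s+1}$ by $q_{s,\hat a_s}$, where
$\hat a_s\in[0,1]$ is any function of the data seen so far. Its risk is
$\sum_s\E L_s(\hat a_s)$. The forecasts~\eqref{eq:q} lie on a segment:
\begin{equation}\label{eq:segment}
q_{s,a}(y)=(1-\lambda)\,q_{s,0}(y)+\lambda\,\frac{c_y}{N_0},\qquad
\lambda=\frac E{E+s+\frac m2}.
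\end{equation}
Any average of them over $a\in[0,1]$ is therefore again of the
form~\eqref{eq:q}. So the adaptive rules include empirical Bayes
choices of the exponent and Bayesian mixtures of standard schedules.
They also include the normalized power prior with hyperprior $\nu$ on
$[0,1]$, whose joint forecast is
$\int\prod_sq_{s,a}(Y_{s+1})\,\nu(da)$.

Let $\cA$ consist of zero and the numbers
$\exp(-jm^{-1/3})$, $j=0,1,\dots$, that are at least $1/(NN_0)$. The
\emph{unimodal mixture} is the uniform Bayesian mixture of all unimodal
schedules of length $N$ with values in $\cA$. It depends only on $m$,
$N_0$, and $N$. The next theorem is nonasymptotic and needs none of
(C.1)--(C.3).

\begin{theorem}\label{thm:adapt}
Let $B=\ln(N+N_0+m)$ and $\Omega=Cm^{2/3}B^2$, where $C$ is a suitable
absolute constant. For all $p_0$ and $p$:
\begin{itemize}
\item[(a)] Every adaptive rule has risk at least
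$\min_{\mathbf a}R_N(\mathbf a)-\Omega$, the minimum being over
standard schedules.
\item[(b)] The unimodal mixture has risk at most
$R_N(\mathbf a)+\Omega$ for every unimodal standard schedule
$\mathbf a$.
\item[(c)] Every normalized power prior has risk at least
$\min_{a\in[0,1]}R_N(a)-\Omega$.
\end{itemize}
The rule in (a) may depend on $p_0$ and $p$. The hyperprior in (c) may
depend on both laws and on the historical data.
\end{theorem}

The proof is in Appendix~\ref{app:adapt}. Combining it with
Theorem~\ref{thm:opt} and Remark~\ref{rem:shape} gives the following.

\begin{corollary}[The limit of adaptive discounting]\label{cor:adapt}
Assume (C.1), (C.2), and $B=o(m^{1/6})$. The least risk of an adaptive
rule is $\frac d2[\ln(NG)+o(1)]$, and the unimodal mixture attains it.
If (C.3) also holds, every normalized power prior exceeds it by at
least $\frac d2[\ln(A_1/G)+o(1)]$.
\end{corollary}

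The posterior of the exponent under a normalized power prior does move
over time. It tracks the constant that has done best so far, however,
and that need not be the best exponent for the next observation.
Part (c) applies equally to a mixture over a grid of constants, such as
that of~\cite{R2}.

\section{Numerical Illustration}
\label{sec:num}

Let $p_0$ be uniform. Obtain $p$ by dividing the probabilities of a
fraction $\zeta$ of the symbols by a fixed $K>1$ and spreading the
released mass evenly over the rest. Let $\zeta\to0$ and
$N_0\zeta/m\to\infty$. Then $T\asymp m/\zeta$, conditions (C.1) and
(C.3) hold, and $\KL{p_0}{p}\to0$. Uniformly in $x$,
\[
I(x)=\frac{\zeta(K-1)^2}{K\,(1+(K-1)x)}+O(\zeta^2).
\]
Direct integration gives
\[
\ln\frac{A_1}G\;\longrightarrow\;
\ln\frac{2(K\ln K-K+1)}{(K-1)^2}+\frac{K^2\ln K}{(K-1)^2}
-\frac{3K-1}{2(K-1)}.
\]
As $K\to\infty$ this is $\ln\ln K+O(1)$. The gain per parameter is
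thus unbounded, and the last bound of Corollary~\ref{cor:repl} is sharp
up to an additive constant.

Table~\ref{tab} evaluates the closed forms for three schedules. Its
entries are limits, and no finite-sample computation is involved. In
the last row the affected symbols disappear, so
$\KL{p_0}{p}=\infty$ and~\eqref{eq:harm} prescribes no borrowing.

\begin{table}[ht]
\centering
\caption{Limiting excess risk over the optimal schedule, in units of
$d/2$ nats.}
\label{tab}
\vspace{6pt}
\begin{tabular}{c|ccc}
\hline
$K$ & best constant & decay as $1/s$, scale $\tau^*$ & replacement\\
\hline
$2$      & 0.01 & 0.15 & 0.36\\
$10$     & 0.17 & 0.02 & 0.13\\
$100$    & 0.58 & 0.04 & 0.02\\
$1000$   & 0.98 & 0.10 & 0.00\\
$\infty$ & --   & 0.14 & 0\\
\hline
\end{tabular}
\end{table}

The constant is nearly optimal when probabilities are halved. It loses
to both decaying schedules when they fall tenfold. At $K=1000$ its
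excess is about $d/2$ nats, the size of the whole advantage of
discounting over subsetting found in~\cite{R1}.

\section{Discussion}
\label{sec:disc}

The Kullback--Leibler divergence enters the harmonic law because the
exponent is constant. Polynomial decay produces the R\'enyi family, and
the best schedule produces a geometric mean that is equivalent, within
sharp constants, to the reciprocal time scale $1/T$. A constant
exponent loses little when every probability changes by a moderate
factor. When some symbols become much rarer, a decaying schedule is
better.

Three restrictions should be kept in view. The proofs cover the
multinomial family with the Jeffreys initial prior, and other models
are not treated. Corollary~\ref{cor:adapt} needs a growing alphabet,
since for fixed $m$ the cost of learning the exponent is not negligible
against $d$. Finally, optimality is among forecasts that apply one
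exponent to all historical counts. A method that discounts each symbol
separately lies outside this class and may do better when the change is
sparse.

\appendix

\section{Proof of Lemma~\ref{lem:J}}
\label{app:J}

(i) Each function $1/M_x(y)$ is convex in $x$, while $x/M_x(y)$ is
nondecreasing and $(1-x)/M_x(y)$ is nonincreasing. Since
$\sum_y(p_0-p)=0$,
\[
\ell'(x)=\sum_y\frac{(M_x-p)(p_0-p)}{M_x}=xI(x).
\]
This gives the formula for $\Phi$. For $t\le x$ we have
$I(t)\ge(1-t)I(t)\ge(1-x)I(x)$, so $\ell(x)\ge\frac12x^2(1-x)I(x)$.

(ii) For $\alpha=1$, exchange $p_0$ and $p$ in
$\KL{p}{p_0}=\int_0^1xI(x)\,dx$. For $\alpha<1$, fix a symbol and write
$P=p_0(y)$, $Q=p(y)$, and $M=xP+(1-x)Q$. Then
\[
\frac{x(1-x)(P-Q)^2}M=(1-x)P+xQ-\frac{PQ}M.
\]
Average over $x\sim\mathrm{Beta}(1-\alpha,\alpha)$. Euler's integral
gives $\E[PQ/M]=P^\alpha Q^{1-\alpha}$, so the right side averages to
$\alpha P+(1-\alpha)Q-P^\alpha Q^{1-\alpha}$. Summing over $y$ yields
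$\E[x(1-x)I(x)]=\alpha(1-\alpha)D_\alpha$. Also
$\E[x(1-x)]=\alpha(1-\alpha)/2$. Hence $I$ has mean $2D_\alpha$ under
the $\mathrm{Beta}(2-\alpha,1+\alpha)$ density, which is
$2x^{1-\alpha}(1-x)^\alpha/\beta_\alpha$.

(iii) For $|z|\le1$ let $f_z(x)=1+z(2x-1)$, a probability density on
$(0,1)$. We have $M_x=\frac12(p_0+p)f_z(x)$ with $z=(p_0-p)/(p_0+p)$.
Assigning the term $1/N_0$ to $z=0$, we obtain
\[
TJ(x)=\int\frac{\mu(dz)}{f_z(x)}
\]
for a probability measure $\mu$ on $[-1,1]$. Since $f_z\le2$ and
$f_zf_{-z}\ge4x(1-x)$,
\[
\tfrac12\le TJ(x),\qquad 4x(1-x)\,TJ(x)\le\int f_{-z}(x)\,\mu(dz)\le2.
\]

(iv) Integrating the first inequality on the right over $x$ gives the
first claim. As $f_{-1}=2(1-x)$, Jensen's and Gibbs' inequalities give
\[
\ln(TG)\ge-\iint f_{-1}\ln f_z\,dx\,\mu(dz)
\ge-\int f_{-1}\ln f_{-1}\,dx=\tfrac12-\ln2.
\]

(v) On the support of $\mu$ we now have $1-z\ge2/(K+1)\ge1/K$, so
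$f_z\ge(1-x)/K$. Moreover, $f_z\ge1-x$ if $z\le0$, and
$f_z\ge\max(x,1/K)$ if $z\ge0$. In either case
$\int_0^1 2(1-x)/f_z\,dx\le2(1+\ln K)$. \qed

\section{One-Step Estimates}
\label{app:step}

Below, $C$ is an absolute constant and $C_b$ depends only on $b$. Both
may change from line to line.

First note a consequence of (C.1). If $\eps<\frac12$, Markov's
inequality shows that at least $m/2$ symbols have
$p(y)\ge1/(2\eps T)$. Hence
\begin{equation}\label{eq:mT}
m/T\le4\eps .
\end{equation}
Since $\Delta\le d/(2T)$, both $T/m\to\infty$ and $\Delta\to0$ follow.

\begin{lemma}\label{lem:log}
Let $U$ be a sum of independent variables with values in $[0,b]$,
where $b\ge1$. Let $U$ have mean $u>0$ and variance $v$, and put
$h=-\E\ln\frac{U+1/2}u$. Then
\begin{gather}
-\ln\Bigl(1+\frac1{2u}\Bigr)\le h\le C(1+\ln b)\min\Bigl(1,\frac bu\Bigr),
\label{eq:h1}\\
\Bigl|h+\frac1{2u}-\frac v{2u^2}\Bigr|\le\frac{C_b}{u^2}
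\qquad\text{if }u\ge1.\label{eq:h2}
\end{gather}
\end{lemma}

\begin{proof}
Put $X=(U+\frac12)/u-1$, so that $\E X=1/(2u)$ and
$\E X^2=(v+\frac14)/u^2$, with $v\le bu$. The lower bound
in~\eqref{eq:h1} is Jensen's inequality. Always
$-\ln(1+X)\le\ln(2u)$, which proves the upper bound for $u\le b$.
Chernoff's bound gives $\Pr(X<-\frac12)\le e^{-u/(8b)}$. For $u>b$, use
$-\ln(1+X)\le-X+CX^2$ on $\{X\ge-\frac12\}$ to obtain
$h\le Cb/u+\ln(2u)e^{-u/(8b)}$. This proves~\eqref{eq:h1}.

For~\eqref{eq:h2}, the difference between $-\ln(1+X)$ and
$-X+X^2/2-X^3/3$ is at most $4X^4$ in absolute value on
$\{X\ge-\frac12\}$, and at most $\ln(2u)+2$ elsewhere. The third and
fourth central moments of $U$ are $O_b(u)$ and $O_b(u^2)$. Thus
$|\E X^3|+\E X^4\le C_b/u^2$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $s\ge1$, $E=aN_0$, and $\gamma=E/(E+s)$.
\begin{itemize}
\item[(i)] If $b\ge1$, $0\le a\le b$, and $0<\delta\le1$, then
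\[
\Bigl|\rho_s(a)-\frac d2\Bigl(\Phi(\gamma)+\frac{(1-\gamma)^2}s\Bigr)\Bigr|
\le\frac{\delta d}2\,\Phi(\gamma)+\frac{C_b}\delta\,\xi_s.
\]
Here $\xi_s\ge0$ does not depend on $a$, $b$, or $\delta$, and
$\sum_{s\ge\eta T}\xi_s\le Cm\eps/\eta^2$ whenever $0<\eta\le1$ and
$\eps<\frac12$.
\item[(ii)] If $a>0$ and $W=m/\min(E,N_0)+\Delta$, then
\[
\rho_s(a)\le\ell(\gamma)+C(1+\ln_+a)W,\qquad
\rho_0(a)\le\rho_1(a)+CW.
\]
\item[(iii)] $\rho_s(0)\le Cm/s$ and $\ell(\gamma)\le\rho_s(a)+m/(2s)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $n=E+s$, $U_y=ac_y+k_y$, and $u_y=\E U_y=nM_\gamma(y)\ge sp(y)$.
With $h_y$ as in Lemma~\ref{lem:log}, and $p(y)h_y=0$ when $p(y)=0$,
\begin{equation}\label{eq:decomp}
\rho_s(a)=\ell(\gamma)+\ln\Bigl(1+\frac m{2n}\Bigr)+\sum_yp(y)h_y.
\end{equation}
Part (iii) follows at once from~\eqref{eq:h1}.

For (ii), put $E'=\min(E,N_0)$ and $b=\max(1,a)$, so that
$u_y/b\ge E'p_0(y)$. A symbol with $p_0(y)<p(y)/2$ contributes at least
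$p(y)/6$ to $\Delta$. Therefore
\[
\sum_yp(y)\min\Bigl(1,\frac1{E'p_0(y)}\Bigr)\le\frac{2m}{E'}+6\Delta\le6W.
\]
The first claim follows from~\eqref{eq:decomp} and~\eqref{eq:h1}. For
the second, $q_{1,a}(y)/q_{0,a}(y)\le1+1/(ac_y+\frac12)$, so
$\rho_0-\rho_1\le\sum_yp(y)\,\E(ac_y+\frac12)^{-1}$. Each expectation is
at most $2\min(1,1/(E'p_0(y)))$, because
$ac_y+\frac12\ge\frac12\min(a,1)(c_y+1)$ and
$\E(c_y+1)^{-1}\le1/(N_0p_0(y))$.

For (i), put $V=\gamma^2/N_0+(1-\gamma)^2/s=(a\gamma+1-\gamma)/n$. By
Lemma~\ref{lem:J}(i), the target expression is
$\ell(\gamma)+\frac d2V$. Since $d=\sum_y(1-p(y))$, the difference to be
bounded is $\sum_ye_y+O(m^2/s^2)$, where
\[
2e_y=\frac1n+2p(y)h_y-(1-p(y))V.
\]
Fix $y$ and drop it from the notation. Define $\psi_s(p)=1/(s^2p)$ if
$sp\ge1$, and $\psi_s(p)=p(1+\ln\frac1{sp})$ otherwise, with
$\psi_s(0)=0$.

\emph{Symbols with $sp\ge1$.} Let $w=sp/u=(1-\gamma)p/M_\gamma$. Then
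$v/u=a(1-w)(1-p_0)+w(1-p)$. Substituting~\eqref{eq:h2} gives
\[
2se=\chi(w)-\chi(1-\gamma)+aw(1-w)(p-p_0)+O_b\bigl(s\psi_s(p)\bigr),
\]
where $\chi(t)=(1-p)\,t\,[a(1-t)+t]-t$ is $C_b$-Lipschitz on $[0,1]$.
Put
\[
z=|w-(1-\gamma)|=\gamma(1-\gamma)\,|p-p_0|/M_\gamma .
\]
Since $pp_0\le M_\gamma$, we have
$w(1-w)|p-p_0|=z\,pp_0/M_\gamma\le z$. Consequently
\[
|e|\le C_b\bigl(z/s+\psi_s(p)\bigr)
\le\tfrac\delta4\,pz^2+C_b\,\psi_s(p)/\delta .
\]
By Lemma~\ref{lem:J}(i) and $w\le1$,
$\sum_ypz^2\le\gamma^2(1-\gamma)I(\gamma)\le d\,\Phi(\gamma)$.

\emph{Symbols with $sp<1$.} Let $r_s$ be their number. Here
$|1/n-V|\le b\gamma/s$ and $pV\le bp$, while
$p|h|\le C_b\psi_s(p)$ by~\eqref{eq:h1}. Hence
$|e|\le C_b(\gamma/s+\psi_s(p))$. Using
$\gamma^2\le2T\Phi(\gamma)$ and $r_s\le2d$,
\[
\frac{C_b\gamma r_s}s\le\frac{\delta d}4\,\Phi(\gamma)
+\frac{C_b\,r_sT}{\delta s^2}.
\]

This proves the inequality with
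$\xi_s=\sum_y\psi_s(p(y))+(m^2+r_sT)/s^2$. To sum it, let
$s_0=\lceil\eta T\rceil$. Comparison with integrals gives
$\sum_{s\ge s_0}\psi_s(p)\le4\min(1,1/(s_0p))$. For $s\ge s_0$,
\[
r_s\le\sum_y\min\Bigl(1,\frac1{s_0p(y)}\Bigr)\le\frac{m\eps}\eta.
\]
Finally, $\sum_{s\ge s_0}s^{-2}\le2/(\eta T)$ and~\eqref{eq:mT}
complete the bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:risk}}
\label{app:risk}

In this appendix, constants may also depend on $C_0$ and $\theta$. For
real $s>0$ put
\[
g(s)=\Phi(\gamma_s)+\frac{(1-\gamma_s)^2}s.
\]

\emph{Step 1: change of variable.} We have $x<\gamma_s$ exactly when
$s<\sigma(x)$, and $(1-\gamma_s)^2=\int_{\gamma_s}^1 2(1-x)\,dx$. By
Tonelli's theorem,
\[
\int_0^Ng(s)\,ds=\int_0^1\Bigl[2xJ(x)\min(\sigma(x),N)
+2(1-x)\ln_+\frac N{\sigma(x)}\Bigr]dx.
\]
The integrand agrees with that of~\eqref{eq:F} unless $\sigma(x)>N$,
which forces $x<C_0T/N$. On that interval the discrepancy is at most
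$2C_0[x(1-x)]^{\theta-1}+2\ln\frac{C_0T}{Nx}$, whose integral tends to
zero by (C.2). Thus $\int_0^Ng=F(\sigma)+o(1)$.

\emph{Step 2: early steps.} If $\gamma_s\ge\frac12$,
then~\eqref{eq:reg} gives $s\le2C_0T(1-\gamma_s)^\theta$. Together
with $T\le N_0$, the bounds in~\eqref{eq:reg} yield, for all $s>0$,
\begin{equation}\label{eq:env}
\frac1{1-\gamma_s}\le C\Bigl(1+\frac Ts\Bigr)^{1/\theta},\qquad
\frac{E_s}{N_0}\le\frac{C_0}{1-\gamma_s},\qquad
(1-\gamma_s)^2\le\frac{C_0s}T.
\end{equation}
For $s\le T/(4C_0)$, the last bound gives $\gamma_s\ge\frac12$ and
$\min(E_s,N_0)\ge\sqrt{sT}/C$. Lemmas~\ref{lem:J}(iii)
and~\ref{lem:step}(ii), with $\Delta\le d/(2T)$, then give
\[
g(s)\le\frac CT\Bigl(1+\ln\frac Ts\Bigr),\qquad
\rho_s(a_s)\le\frac{Cd}{\sqrt{sT}}\Bigl(1+\ln\frac Ts\Bigr).
\]
The second bound holds for integers $s\ge1$, and its value at $s=1$
also covers step $s=0$. Fix $0<\eta<1/(8C_0)$ and put
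$s_0=\lceil\eta T\rceil$. Since $T\to\infty$, eventually
\begin{equation}\label{eq:early}
\int_0^{s_0}g(s)\,ds+\frac2d\sum_{s<s_0}\rho_s(a_s)
\le C\sqrt\eta\,\ln\frac1\eta .
\end{equation}

\emph{Step 3: remaining steps.} By~\eqref{eq:env}, the exponents at
$s\ge s_0$ are bounded by a constant $b$ that depends only on $\eta$,
$C_0$, and $\theta$. Since $\Phi(\gamma_s)$ is nonincreasing,
\[
\sum_{s\ge1}\Phi(\gamma_s)\le\int_0^\infty\Phi(\gamma_s)\,ds
=\int_0^1 2xJ(x)\sigma(x)\,dx\le C.
\]
For fixed $\delta$, Lemma~\ref{lem:step}(i) and (C.1) therefore give
\[
\sum_{s=s_0}^{N-1}\Bigl|\frac2d\,\rho_s(a_s)-g(s)\Bigr|\le C\delta+o(1).
\]
The total variation of $g$ on $[s_0,\infty)$ is at most
$\Phi(\gamma_{s_0})+2/s_0=o(1)$. So the sum of $g(s)$ over this range
differs from $\int_{s_0}^Ng$ by $o(1)$. Altogether,
\[
\limsup\Bigl|\frac2d\,R_N(\mathbf a)-F(\sigma)\Bigr|
\le C\delta+C\sqrt\eta\,\ln\frac1\eta ,
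\]
with $C$ independent of $\delta$ and $\eta$. Let both tend to zero.
\qed

\section{Proof of Theorem~\ref{thm:opt}}
\label{app:opt}

The upper bounds follow from Theorem~\ref{thm:risk} with
$F(\sigma^*)=\ln(NG)$, and from Corollary~\ref{cor:renyi} with
$\kappa=0$ and $\tau^*=1/A_1\le N_0$.

For the lower bounds, fix small $\eta>0$ and $0<\delta\le\frac12$. Put
$s_0=\lceil\eta T\rceil$ and
\[
g_\delta(s,\gamma)=(1-\delta)\Phi(\gamma)+\frac{(1-\gamma)^2}s.
\]
Discard the nonnegative terms with $s<s_0$ and apply
Lemma~\ref{lem:step}(i) with $b=1$. Uniformly over standard schedules,
with shares $\gamma_s$,
\begin{equation}\label{eq:lower}
\frac2d\,R_N(\mathbf a)\ge\sum_{s=s_0}^{N-1}g_\delta(s,\gamma_s)-o(1).
\end{equation}

\emph{Arbitrary schedules.} Let
$f_\delta(s)=\min_\gamma g_\delta(s,\gamma)$. This function is
nonincreasing, and $f_\delta(s)=(1-\delta)f_0((1-\delta)s)$. The
derivative of $g_0(s,\gamma)$ in $\gamma$ has the sign of
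$s-\sigma^*(\gamma)$. Hence $f_0$ is the function $g$ of
Appendix~\ref{app:risk} for the profile $\sigma^*$. By Step 1 there
and~\eqref{eq:early}, the sum in~\eqref{eq:lower} is at least
\[
\int_{s_0}^Nf_\delta=\int_{(1-\delta)s_0}^{(1-\delta)N}f_0
\ge\ln\bigl((1-\delta)NG\bigr)-C\sqrt\eta\,\ln\frac1\eta-o(1).
\]
Letting $\eta,\delta\to0$ proves~\eqref{eq:GM}.

\emph{Constants.} Now $\gamma_s=E/(E+s)$. The derivative of
$g_\delta(s,\gamma_s)$ in $E$ has the sign of
$(1-\delta)EJ(\gamma_s)-1$, which is nonnegative for $E\ge4T$. It
suffices to bound the sum for $0\le E\le4T$.

By Tonelli's theorem and Lemma~\ref{lem:J}(ii),
$\int_0^\infty\Phi(\gamma_s)\,ds=EA_1$. Lemma~\ref{lem:J}(iii) and (v)
give $T\Phi(\gamma_s)\le\ln(1+4T/s)$ and
$\Phi(\gamma_s)\le16KT/s^2$. By monotonicity in $s$,
\[
\sum_{s=s_0}^{N-1}\Phi(\gamma_s)\ge EA_1-C\eta\ln\frac1\eta-\frac{16KT}N.
\]
Also,
\[
\sum_{s=s_0}^{N-1}\frac s{(E+s)^2}\ge\ln\frac N{E+s_0}-1-\frac2{s_0}.
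\]
Add these bounds with weights $1-\delta$ and $1$, and apply
$t-1\ge\ln t$ at $t=(E+s_0)A_1$. Since $TA_1\le2K$, the sum
in~\eqref{eq:lower} is at least
\[
\ln(NA_1)-8K\delta-4K\eta-C\eta\ln\frac1\eta-o(1),
\]
uniformly in $E$. This proves~\eqref{eq:AM}. \qed

\section{Proof of Theorem~\ref{thm:adapt}}
\label{app:adapt}

All exponents now lie in $[0,1]$, and $\delta=m^{-1/3}$. We use
$0\le L_s(a)\le2B$, $|\cA|\le4B/\delta$, and $\rho_0(0)\le\ln m$.
Lemma~\ref{lem:step}(iii) gives $R_N(0)\le CmB$.

\paragraph{A variance bound.} For $s\ge1$ we claim that
\begin{equation}\label{eq:var}
\Var L_s(a)\le C\Bigl(\frac{\rho_s(a)}s+\frac m{s^2}\Bigr).
\end{equation}
The Efron--Stein inequality~\cite[Theorem~3.1]{BLM} states that a
square-integrable function $L$ of independent variables satisfies
$\Var L\le\sum_i\E(L-L^{(i)})^2$ whenever $L^{(i)}$ does not depend on
the $i$th variable.

Use the notation of~\eqref{eq:decomp}. Up to a constant,
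$L_s(a)=-\sum_yp(y)\ln(U_y+\frac12)$. Consider one observation of
weight $t\in\{a,1\}$, $t>0$. Let $U_y^-$ be the counts without it, and
let $L^-$ be the same expression evaluated at these counts. If the
observation equals $y$, then $L_s(a)=L^--t\,p(y)H_y$, where
\[
H_y=\frac1t\ln\Bigl(1+\frac t{U_y^-+\frac12}\Bigr)
\in\Bigl[\frac1{U_y^-+\frac32},\,\frac1{U_y^-+\frac12}\Bigr].
\]
We have $\E(H_y-1/u_y)^2\le C/u_y^3$. For $u_y\le4$ this follows from
$H_y\le2$. For $u_y>4$, on the event $U_y^-\ge u_y/2$ we have
$|H_y-1/u_y|\le2(|U_y^--u_y|+\frac32)/u_y^2$, and the complementary
event has probability at most $Ce^{-u_y/C}$.

Take $L^{(i)}=L^--t/n$. The sum over observations of $t^2$ times the
probability of the value $y$ is at most $u_y$. Therefore
\[
\Var L_s(a)\le\sum_{y:\,u_y>0}\Bigl[\frac{Cp(y)^2}{u_y^2}
+2u_y\Bigl(\frac{p(y)}{u_y}-\frac1n\Bigr)^2\Bigr]
\le\frac{Cm}{s^2}+\frac{4\ell(\gamma)}s,
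\]
by Lemma~\ref{lem:J}(i). Lemma~\ref{lem:step}(iii)
gives~\eqref{eq:var}.

\paragraph{Part (a).} Fix $s\ge1$, and regard $L=L_s$ and $\rho=\rho_s$
as functions of $\lambda$ in~\eqref{eq:segment}. Both are continuous
and convex. Let $\rho_*\le Cm/s$ be the minimum of $\rho$, attained at
$\lambda_*$. Divide the interval $\{\rho\le\rho_*+m/s\}$ into
$n_*=\lceil4m^{1/3}\rceil$ equal cells, with endpoints
$\lambda_0<\dots<\lambda_{n_*}$. Let $Z$ be the largest value of
$|L-\rho|$ at these points and at $\lambda_*$. By~\eqref{eq:var},
\[
\E Z\le C\sqrt{n_*m}/s\le Cm^{2/3}/s.
\]

On a cell $[\lambda_j,\lambda_{j+1}]$ with $j<n_*/2$, convexity gives
\[
L\ge L(\lambda_{j+1})-\bigl(L(\lambda_{j+2})-L(\lambda_{j+1})\bigr)_+,
\qquad
\rho(\lambda_{j+2})-\rho(\lambda_{j+1})\le\frac{m/s}{n_*-j-1}
\le\frac{3m}{n_*s}.
\]
The other cells are symmetric. Thus $L\ge\rho_*-3m/(n_*s)-3Z$ on the
whole interval.

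If the domain extends beyond an endpoint $\bar\lambda$ of the interval,
then $\rho(\bar\lambda)=\rho_*+m/s$. When $Z\le m/(2s)$, it follows
that $L(\bar\lambda)\ge\max(L(\lambda_*),\rho_*)$, so $L\ge\rho_*$
beyond $\bar\lambda$ by convexity. When $Z>m/(2s)$, we have
$L\ge0\ge\rho_*-CZ$. Hence
\[
\E\min_aL_s(a)\ge\min_a\rho_s(a)-Cm^{2/3}/s.
\]
Sum over $s\ge1$, and use $L_0\ge0\ge\min_a\rho_0(a)-\ln m$ at $s=0$.

\paragraph{Part (b).} Let $a'$ be the largest element of $\cA$ not
exceeding $a$. If $a'>0$, then $a'\ge(1-\delta)a$, so $q_{s,a'}$ is a
convex combination of $q_{s,a}$ and $q_{s,0}$ with weight at most
$\delta$ on the latter. If $a'=0$, then $E\le3/N$ and
$q_{s,a}\le(1+6/N)\,q_{s,0}$. In both cases
\begin{equation}\label{eq:round}
L_s(a')\le L_s(a)+\delta L_s(0)+6/N.
\end{equation}
Rounding a unimodal schedule preserves unimodality, and it costs at
most $\delta R_N(0)+6\le Cm^{2/3}B$.

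A unimodal schedule with values in $\cA$ is determined by its $|\cA|$
superlevel sets, each of which is an interval. There are thus at most
$(N+1)^{2|\cA|}$ such schedules. The cumulative log-loss of their
uniform mixture exceeds that of any one of them by at most
$2|\cA|\ln(N+1)\le8m^{1/3}B^2$. This proves (b).

\paragraph{Part (c).} Put
\[
X(a)=\sum_{s=0}^{N-1}\ln\frac{p(Y_{s+1})}{q_{s,a}(Y_{s+1})},\qquad
S(a)=\sum_{s=0}^{N-1}L_s(a),\qquad R^\circ=\min_aR_N(a)\le CmB.
\]
The risk of a normalized power prior is at least $\E\min_aX(a)$. We
pass first from $X$ to $S$, and then from $S$ to $R_N$.

Let $\varphi(x)=e^{-x}-1+x$. For $x\le2B$ and $0<t\le1$,
\[
\varphi(tx)\le(1+B)\,t^2\varphi(x).
\]
For $x\le0$ this follows from the power series. For $x\ge0$ it follows
from $x^2/(2+x)\le\varphi(x)\le x^2/2$. An increment $x$ of $X(a)$ is
at most $2B$. Given the past, it has mean $L_s(a)$ and satisfies
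$\E e^{-x}\le1$, so $\E\varphi(x)\le L_s(a)$. With $t=\delta/(1+B)$ we
obtain, conditionally on the past,
$\E e^{-tx}\le\exp(-t(1-\delta)L_s(a))$. Hence
\[
\E\exp\bigl(t[(1-\delta)S(a)-X(a)]\bigr)\le1.
\]
Sum this over the $NN_0+1$ multiples of $1/(NN_0)$ in $[0,1]$ and apply
Jensen's inequality. Since $|\partial_E\ln q_{s,a}(y)|\le2$,
restricting $a$ to this grid changes $\min X$ by at most $2$.
Therefore
\begin{equation}\label{eq:XS}
\E\min_aX(a)\ge(1-\delta)\,\E\min_aS(a)-CB^2/\delta.
\end{equation}

By~\eqref{eq:var} and the Minkowski and Cauchy--Schwarz inequalities,
\[
\sqrt{\Var S(a)}\le C\bigl(\sqrt{BR_N(a)}+B\sqrt m\bigr)
\le Cm^{-1/2}\bigl(R_N(a)+mB\bigr).
\]
So $Z'=\max_{a\in\cA}|S(a)-R_N(a)|/(R_N(a)+mB)$ satisfies
$\E Z'\le C\sqrt{|\cA|/m}\le C\delta\sqrt B$. Moreover,
\[
\min_{a\in\cA}S(a)\ge R^\circ-Z'(R^\circ+mB).
\]
This follows from the definition of $Z'$ when $Z'\le1$, and from
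$S\ge0$ otherwise. Combining it with~\eqref{eq:round} gives
$\E\min_{a\in[0,1]}S(a)\ge R^\circ-Cm^{2/3}B^{3/2}$. Substitution
in~\eqref{eq:XS}, with $\delta R^\circ\le Cm^{2/3}B$, proves (c). \qed

\end{document}
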